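# Positivity Does Not Make Optimal Preconditioning Parallel: Hardness of Covering SDPs and ℓp Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the rows of a data matrix be reweighted to near-optimal condition number in polylogarithmically many rounds of linear algebra? A width-independent solver for mixed packing–covering semidefinite programs would do this, and its existence has been open for over a decade. We show that there is no such solver unless PSPACE = EXP. The obstruction already holds for pure covering programs with rank-one constraints and polynomially bounded entries, and for approximation factors as large as $2^{(\log N)^{1-\gamma}}$. It follows from a dichotomy for regression: under the same assumption, $\ell_p$ regression can be approximated in polylogarithmic depth only when $p=2$. The bound extends to E-optimal design, basis pursuit and the Lasso.

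## 1 Introduction

Many learning algorithms begin by reweighting their data. Reweighting removes outliers in robust mean estimation (Cheng et al., 2019), neutralizes semi-random adversaries (Cheng and Ge, 2018), and preconditions linear regression (Jambulapati et al., 2023). The weights typically solve a *positive* semidefinite program (SDP): given $P_i,C_i\succeq0$, find $w\ge0$ with

$$\sum_i w_iP_i\preceq I\quad\text{(packing)},\qquad \sum_i w_iC_i\succeq I\quad\text{(covering)}.$$

A solver is *width-independent* if it reaches relative accuracy $\varepsilon$ in a number of iterations that is polynomial in $1/\varepsilon$ and polylogarithmic in everything else.

Such solvers exist when all the matrices are diagonal (Luby and Nisan, 1993; Young, 2001). They exist for packing SDPs and their duals (Jain and Yao, 2011; Allen-Zhu et al., 2016; Peng et al., 2016), and for mixed programs with diagonal $C_i$ (Jain and Yao, 2012). A general solver was announced by Jambulapati et al. (2020), but its analysis was later found to contain an error. Jambulapati et al. (2023, §1.3) identify the general case as a key open problem and note that even pure covering is unresolved. They propose such a solver as a route to improving their $(\kappa^\star)^{1.5}$ running time for optimal diagonal preconditioning.

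We answer this question negatively, assuming PSPACE ≠ EXP. The hardness comes from $\ell_p$ regression, where the known methods for $p\ne2$ use polynomially many least-squares solves (Adil et al., 2019; Ene and Vladu, 2019; Jambulapati et al., 2022).

The proof has three parts. In §3 we construct a random binary vector with a short seed, together with an $\ell_p$-type norm. Functions of small norm cannot distinguish the vector from its translates by unit vectors. In §4 we use this invariance to check a Boolean circuit with a single regression problem. In §5 we rescale the regression constraints to obtain a covering SDP and a preconditioning problem.

## 2 Formalizing Width Independence

An instance has *size* $N$ if its entries are integers and its dimensions and entries are at most $N$ in absolute value. For a matrix $A$ with rows $a_i^\top$ and full column rank, define

$$\mathrm{Reg}_p(A,b)=\min_x\|Ax-b\|_p,$$

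$$\mathrm{Cov}(A)=\min\Big\{\sum_i w_i:\ w\ge0,\ \sum_i w_ia_ia_i^\top\succeq I\Big\},$$

$$\kappa^\star(A)=\inf_{w>0}\ \kappa\Big(\sum_i w_ia_ia_i^\top\Big),$$

where $\kappa$ is the ratio of the extreme eigenvalues. The second problem is a pure covering SDP, and $1/\mathrm{Cov}(A)$ is the value of the E-optimal design. The third is optimal diagonal preconditioning by row weights, also called *inner scaling*.

**Definition 2.1 (Parallel approximation).** A *parallel algorithm* is a family of bounded-fan-in Boolean circuits of depth $(\log N)^{O(1)}$, constructible in space $(\log N)^{O(1)}$. It *$G$-approximates* a quantity $Q$ if it outputs a number in $[Q,GQ]$.

The definition allows quasi-polynomial work. It includes matrix products, inversion and least squares (Csanky, 1976; Borodin et al., 1982). It also includes exponentials of polynomially bounded matrices, computed by Taylor series.

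We take an *iteration* of a solver to be a parallel algorithm acting on numbers of polynomial bit length. Some restriction of this kind is needed, since an unrestricted iteration could solve the whole problem. On instances of polynomial width, a width-independent solver with constant $\varepsilon$ is then a parallel algorithm.

**Theorem 2.2 (No parallel approximation).** *Fix $\gamma\in(0,1)$, and fix $p\ne2$ that is either a rational number at least $1$ or $\infty$. Suppose that a parallel algorithm $2^{(\log N)^{1-\gamma}}$-approximates any one of $\mathrm{Reg}_p$, $\mathrm{Cov}$ and $\kappa^\star$. Then every problem in P is decidable in polylogarithmic space, and PSPACE = EXP.*

*The same conclusion holds for an algorithm that only decides on which side of a gap of this ratio the value lies. If the algorithm is randomized, then every problem in P has a randomized parallel algorithm.*

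We use three standard facts.

- Evaluating a Boolean circuit is P-complete under logspace reductions (Ladner, 1975).
- Uniform polylogarithmic depth and polylogarithmic space simulate each other (Borodin, 1977).
- If P is contained in polylogarithmic space, then padding gives EXP = PSPACE.

It therefore suffices to reduce circuit evaluation to each gap problem in polylogarithmic space.

Earlier hardness results do not provide these gaps. General linear programs are P-hard to approximate (Serna, 1991), but regression is more restricted: least squares always approximates it within a factor $\sqrt N$. Positive linear programs are P-hard to solve exactly (Trevisan and Xhafa, 1998), yet they have width-independent solvers. Oracle lower bounds for parallel optimization (Diakonikolas and Guzmán, 2019) do not apply to algorithms that can read the matrix.

The closest ideas come from no-signaling proofs. Kalai et al. (2014) propagate the correctness of a computation through random fingerprints of its layers. Kalai et al. (2016) deduce space hardness for approximate linear programming over a fixed polytope. Chiesa et al. (2018) study no-signaling strategies as signed distributions, using Fourier analysis. We borrow the fingerprint induction and the Fourier viewpoint. Those works require local marginals to be nonnegative, which a regression objective cannot impose. Our main technical contribution replaces that requirement with a loose bound on an $\ell_p$ norm.

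## 3 Short Seeds vs. Translation Invariance

Fix a rational $p\in[1,2)$ with conjugate exponent $p'\in(2,\infty]$, and put

$$\theta=1-2/p'>0,\qquad k=\lceil2/\theta\rceil\ge2.$$

Implicit constants may depend on $p$. Let $n=2^m$ and $q=2^g$, with $g\ge m\ge1$. Write $\mathbb F=\mathbb F_q$, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace. For $x\in\mathbb F_2^n$, let $\chi_x(u)=(-1)^{x\cdot u}$.

A *test* $\tau$ is a family of $\mathbb F_2$-affine maps

$$\varphi_\rho:\mathbb F^{r\times s}\to\mathbb F_2^n,$$

indexed by a uniformly random seed $\rho$. We also allow the domain to be a single point. For $V:\mathbb F_2^n\to\mathbb R$, define

$$\|V\|_\tau^p=\mathbb E_\rho\sum_{\xi}\Big|\mathbb E_Z\big[V(\varphi_\rho(Z))\,\xi(Z)\big]\Big|^p.\tag{1}$$

Here $Z$ is uniform on the domain, and $\xi$ ranges over its additive characters, which take values $\pm1$.

The composition $\chi_x\circ\varphi_\rho$ is a character up to sign. Multiplying by it permutes the Fourier coefficients in (1), up to sign. Hence

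$$\|\chi_x\|_\tau=1,\qquad \|V\chi_x\|_\tau=\|V\|_\tau.\tag{2}$$

For a one-point domain, Jensen's inequality gives $|\mathbb E_\rho V(\varphi_\rho)|\le\|V\|_\tau$.

Let $Z_j$ be the product of independent uniform $r\times j$ and $j\times s$ matrices, with $Z_0=0$. This is a small-bias distribution in the sense of Naor and Naor (1993). We need its bias measured in $\ell_{p'}$.

**Lemma 3.1 (Products resemble uniform matrices).** *If $j-(r+s)/p'\ge1$, then*

$$\big|\mathbb E V(\varphi_\rho(Z_j))-\mathbb E V(\varphi_\rho(Z))\big|\le\frac2q\|V\|_\tau.$$

*Proof.* The characters are $\xi_M(Z)=(-1)^{\mathrm{Tr}\langle M,Z\rangle}$ for $M\in\mathbb F^{r\times s}$. For independent uniform vectors $u,v$,

$$\mathbb E\,\xi_M(uv^\top)=\Pr[Mv=0]=q^{-\operatorname{rank}M}.$$

The matrix $Z_j$ is a sum of $j$ independent terms $uv^\top$, so $\mathbb E\,\xi_M(Z_j)=q^{-j\operatorname{rank}M}$. At most $q^{(r+s)i}$ matrices have rank $i$. By the triangle inequality,

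$$\big\|(\mathbb E\,\xi_M(Z_j))_{M\ne0}\big\|_{p'}\le\sum_{i\ge1}q^{\,i(r+s)/p'-ij}\le\sum_{i\ge1}q^{-i}\le\frac2q.$$

For fixed $\rho$, expand $V\circ\varphi_\rho$ in characters. The term $M=0$ is its uniform mean. Bound the other terms by Hölder's inequality, and average over $\rho$ using Jensen's inequality. ∎

When $p$ is close to $2$, the lemma applies to square matrices only at nearly full rank. We reach lower ranks by changing the rank one step at a time.

**Lemma 3.2 (Raising the rank).** *Let $\tau$ be a test with $r,s\le3k$. Let $\mathcal D(\tau)$ consist of the following $7k+2$ tests:*

1. *the test $\tau$ itself;*
2. *for $0\le i\le4k$, the one-point test $\varphi_\rho(Z_i)$, whose seed includes the two factors of $Z_i$;*
3. *for $k\le j<4k$, the test $H\mapsto\varphi_\rho(PHQ)$ on $\mathbb F^{(j+1)\times(j+1)}$, whose seed includes uniform matrices $P\in\mathbb F^{r\times(j+1)}$ and $Q\in\mathbb F^{(j+1)\times s}$.*

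*With $K=\max_{\tau'\in\mathcal D(\tau)}\|V\|_{\tau'}$,*

$$\big|\mathbb E V(\varphi_\rho(Z_k))-\mathbb E V(\varphi_\rho(Z))\big|\le\frac{32k}{q}K.$$

*Proof.* Put $E_i=\mathbb E V(\varphi_\rho(Z_i))$. The one-point tests give $|E_i|\le K$ for $0\le i\le4k$.

Fix $k\le j<4k$. A matrix $H$ of rank $i$ can be written as $G\,\mathrm{diag}(I_i,0)\,G'$ with $G,G'$ invertible. The matrices $PG$ and $G'Q$ are independent and uniform, so $PHQ$ has the law of $Z_i$. For any random $H$ independent of the seed, it follows that

$$\mathbb E V(\varphi_\rho(PHQ))=\mathbb E\,E_{\operatorname{rank}H}.\tag{3}$$

We compare two choices of $H$.

- If $H$ is uniform, it has rank $j+1$ except with probability at most $1/(q-1)\le2/q$. Then (3) is within $4K/q$ of $E_{j+1}$.
- If $H$ is a product of uniform $(j+1)\times j$ and $j\times(j+1)$ matrices, each factor has rank $j$ except with probability at most $1/q$. Then (3) is within $4K/q$ of $E_j$.

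Lemma 3.1 applies to these two choices, because

$$j-2(j+1)/p'=\theta(j+1)-1\ge1.$$

Thus $|E_{j+1}-E_j|\le10K/q$.

Finally, $4k-(r+s)/p'\ge k\ge1$, so Lemma 3.1 applied to $\tau$ puts $E_{4k}$ within $2K/q$ of the uniform mean. The total error is at most $(30k+2)K/q$. ∎

We now define the random vector. Identify the coordinates $1,\dots,n$ with the strings in $\{0,1\}^m$. For $1\le i\le m$ and $b\in\{0,1\}$, draw a matrix $M_{i,b}$ over $\mathbb F$ with rows and columns indexed by $0,\dots,k$. Its column $0$ is zero, and all other entries are independent and uniform. Draw an independent uniform $v\in\mathbb F^{k+1}$, and set

$$h_\beta=\mathrm{Tr}\big((M_{1,\beta_1}M_{2,\beta_2}\cdots M_{m,\beta_m}v)_0\big),\qquad\beta\in\{0,1\}^m.\tag{4}$$

The vector $h\in\mathbb F_2^n$ depends on only $O(m)$ field elements. Fingerprints of this form are used in noncommutative identity testing (Bogdanov and Wee, 2005). We analyze this one by a level-by-level hybrid argument in the style of Goldreich et al. (1986).

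Let $e_\alpha$ denote the unit vectors of $\mathbb F_2^n$. Let $\pi_t$ keep the first $t$ coordinates and set the rest to zero.

**Proposition 3.3 (Approximate translation invariance).** *There is a family $\mathcal T$ of $n^{O(1)}$ tests with the following property. Write $\|V\|=\max_{\tau\in\mathcal T}\|V\|_\tau$ and $\delta=128mk/q$. For every $V$, every $1\le\alpha\le t\le n$, and every $\sigma\in\mathbb F_2^n$ of Hamming weight at most one,*

$$\big|\mathbb E V(\pi_th+\sigma)-\mathbb E V(\pi_th+\sigma+e_\alpha)\big|\le\delta\|V\|.\tag{5}$$

*Each test has a seed of $O(m)$ field elements and a domain of size $q^{O(1)}$. Each coordinate of $\varphi_\rho(Z)$ is computable in space $g^{O(1)}$.*

*Proof.* Fix $\alpha$. For $0\le i\le m$, define $h^{(i)}$ by (4) after changing the $(0,0)$ entry of $M_{j,\alpha_j}$ to $1$ for every $j\le i$. Thus $h^{(0)}=h$.

*The last hybrid is exactly invariant.* Column $0$ of every factor vanishes outside row $0$. The coefficient of $v_0$ in (4) is therefore the product of the $(0,0)$ entries. In $h^{(m)}$, this product is $1$ when $\beta=\alpha$ and $0$ otherwise. So

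$$h^{(m)}=h'+\mathrm{Tr}(v_0)\,e_\alpha,$$

where $h'$ is independent of the uniform bit $\mathrm{Tr}(v_0)$. Hence $h^{(m)}$ and $h^{(m)}+e_\alpha$ have the same law.

*Adjacent hybrids are close.* Consider $h^{(i-1)}$ and $h^{(i)}$. Let $X^+$ be the vertical stack of $M_{i,0}$ and $M_{i,1}$. If $i<m$, let $Y^+$ consist of columns $1,\dots,k$ of $M_{i+1,0}$ followed by those of $M_{i+1,1}$. The omitted columns are zero in both hybrids. If $i=m$, let $Y^+=v$.

Both hybrids have the form $L(X^+Y^+)$ for the same $\mathbb F_2$-linear map $L$, which depends only on the remaining factors in (4). Separating column $0$ of $X^+$ and row $0$ of $Y^+$ gives

$$X^+Y^+=XY+\epsilon\,fy^\top.$$

Here $y^\top$ is row $0$ of $Y^+$ and $f$ is a fixed unit vector. We have $\epsilon=0$ in $h^{(i-1)}$ and $\epsilon=1$ in $h^{(i)}$. The matrices $X,Y$ are uniform, have inner dimension $k$, and are independent of each other and of $(L,y)$. Their product has $2k+2\le3k$ rows and at most $2k$ columns.

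Apply Lemma 3.2 to the two tests

$$\tau_{\alpha,i,\epsilon}:\ Z\mapsto L(Z+\epsilon fy^\top),\qquad\epsilon\in\{0,1\}.$$

For uniform $Z$, their outputs have the same law. Let $\mathcal T_0$ be the union of the families $\mathcal D(\tau_{\alpha,i,\epsilon})$ over all $\alpha,i,\epsilon$. Summing over $i$ gives, for every function $W$,

$$\big|\mathbb E W(h)-\mathbb E W(h^{(m)})\big|\le\frac{64mk}{q}\max_{\tau\in\mathcal T_0}\|W\|_\tau.\tag{6}$$

*Conclusion.* Form $\mathcal T$ by composing each test in $\mathcal T_0$ with each map $u\mapsto\pi_tu+\sigma'$, where $t\le n$ and $\sigma'$ has weight at most two. Apply (6) to $W(u)=V(\pi_tu+\sigma)$ and to $W(u)=V(\pi_tu+\sigma+e_\alpha)$. These functions have equal means under $h^{(m)}$, since $\pi_te_\alpha=e_\alpha$. This proves (5).

The bounds on the number of tests, seeds and domains follow from the construction. Each output coordinate is obtained from $O(m)$ products of constant-size matrices. A representation of $\mathbb F$ can be found by exhaustive search in space $g^{O(1)}$. ∎

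## 4 Circuit Evaluation and Regression

Consider a circuit with its input hard-wired. Pad it to $n=2^m$ gates in topological order, with the output at gate $n$. Let $x\in\mathbb F_2^n$ list the true gate values. Gate $t$ reads a set $I_t\subseteq\{1,\dots,t-1\}$ of at most two gates. Its Fourier expansion gives

$$\chi_x(e_t)=\sum_{J\subseteq I_t}c_{t,J}\,\chi_x(e_J),\qquad e_J=\sum_{j\in J}e_j.\tag{7}$$

The coefficients depend only on the gate type and lie in $\frac12\mathbb Z$. Parseval's identity and Cauchy–Schwarz give $\sum_J|c_{t,J}|\le2$.

We ask an unknown function $U:\mathbb F_2^n\to\mathbb R$ to behave like the character of an accepting computation. For every seed of $h$ and every gate $t$, impose the linear equations

$$U(0)=1,\tag{8a}$$

$$U(\pi_{t-1}h+e_t)=\sum_{J\subseteq I_t}c_{t,J}\,U(\pi_{t-1}h+e_J),\tag{8b}$$

$$U(h+e_n)=-U(h).\tag{8c}$$

Writing down these equations does not require knowing $x$.

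**Proposition 4.1 (False claims require large norm).** *If $x_n=1$, then $U=\chi_x$ satisfies (8). If $x_n=0$ and $U$ satisfies every equation in (8) up to additive error $\eta$, then*

$$4n(\delta\|U\|+\eta)\ge1.$$

*Proof.* The first claim follows from (7) and the multiplicativity of $\chi_x$.

For the second, put $V=U\chi_x$ and $K=\|U\|$. By (2), $\|V\|=K$. Define

$$s_t=\mathbb E V(\pi_th),\qquad s_t'=\mathbb E V(\pi_{t-1}h+e_t).$$

Equation (8a) gives $s_0\ge1-\eta$.

The unordered pairs $\{\pi_th,\ \pi_th+e_t\}$ and $\{\pi_{t-1}h,\ \pi_{t-1}h+e_t\}$ coincide. By (5),

$$\big|s_t-\tfrac12(s_{t-1}+s_t')\big|\le\delta K/2.\tag{9}$$

Multiply (8b) by $\chi_x(\pi_{t-1}h+e_t)$ and average. This gives

$$\Big|s_t'-\sum_{J\subseteq I_t}c_{t,J}\,\chi_x(e_t+e_J)\ \mathbb E V(\pi_{t-1}h+e_J)\Big|\le\eta.$$

By at most two applications of (5), each expectation in the sum is within $2\delta K$ of $s_{t-1}$. The coefficients sum to $1$ by (7), and their absolute values sum to at most $2$. Hence $|s_t'-s_{t-1}|\le4\delta K+\eta$. Together with (9), this yields

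$$|s_t-s_{t-1}|\le3\delta K+\eta.$$

Since $x_n=0$, equation (8c) gives $|\mathbb E V(h+e_n)+s_n|\le\eta$. By (5), $2|s_n|\le\delta K+\eta$. Therefore

$$1\le\eta+n(3\delta K+\eta)+\tfrac12(\delta K+\eta)\le4n(\delta K+\eta).\qquad∎$$

The errors add across gates because one score $s_t$ tracks the whole prefix of the computation. A separate score for each gate would allow the error to double at every layer.

### 4.1 The norm bound becomes a regression gap

Let $\mathbf e$ be the first real unit vector. For a matrix $B$, define

$$\Phi_p(B)=\min_u\|(u,\ \mathbf e-Bu)\|_p=\min\{\|z\|_p:\ [B\ \ I]z=\mathbf e\}.$$

The first expression is an instance of $\mathrm{Reg}_p$. For $p=1$, the second is an instance of basis pursuit.

**Proposition 4.2 (Gap instances).** *There is a constant $c_p$ such that the following holds for $g\ge c_pm$. From the circuit, one can compute in space $g^{O(1)}$ an integer matrix $B$ of size $N=2^{O(mg)}$ and a number $\lambda>0$ such that*

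$$x_n=1\ \Rightarrow\ \Phi_p(B)\le\lambda,\qquad x_n=0\ \Rightarrow\ \Phi_p(B)\ge\sqrt q\,\lambda.$$

*Proof.* Pad the seeds so that every test has the same number $S=q^{O(m)}$ of them.

*Unknowns.* We need $U$ only at the arguments that occur in (8) or in a test of $\mathcal T$. Each occurrence has a name of $O(mg)$ bits, which specifies its equation or test, its seed, and its term. Any coordinate of the argument can be computed from the name in space $g^{O(1)}$. We can therefore compare arguments coordinate by coordinate and represent each by its first name. Introduce one unknown per name, with zero coefficients for the unused names. There are $D=q^{O(m)}$ unknowns.

*Matrix.* Write (8) as $CU=\mathbf e$, with (8a) as the first row. Let $F$ have one row for each triple $(\tau,\rho,\xi)$, computing the corresponding Fourier coefficient in (1). Then

$$\|FU\|_p^p=S\sum_{\tau\in\mathcal T}\|U\|_\tau^p.$$

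Let $\Lambda=qS$. Let $\Omega$ be the least power of $q$ that exceeds both $D$ and the size of every test domain. Set

$$B=\Omega\begin{bmatrix}\Lambda C\\F\end{bmatrix}.$$

This is an integer matrix of size $q^{O(m)}$, and each entry is computable in space $g^{O(1)}$. Substituting $U=\Omega\Lambda u$ gives

$$\Lambda\,\Phi_p(B)=\min_U\big\|\big(U/\Omega,\ \Lambda(\mathbf e-CU),\ FU\big)\big\|_p.\tag{10}$$

*Accepting circuits.* Take $U=\chi_x$. By (2) and Proposition 4.1, the value of (10) is at most

$$1+(S|\mathcal T|)^{1/p}\le2|\mathcal T|S^{1/p}.$$

*Rejecting circuits.* Let $U$ attain the value $\Delta$ in (10), and extend it by zero to all of $\mathbb F_2^n$. Then $\|U\|\le\Delta/S^{1/p}$, and every equation holds up to error $\eta=\Delta/(qS)$. Proposition 4.1 gives

$$\Delta\ge\frac{qS^{1/p}}{4n(128mk+1)}.$$

Choose $\lambda$ to be a power of two between $2|\mathcal T|S^{1/p}/\Lambda$ and four times that number. In the rejecting case, $\Phi_p(B)/\lambda\ge q/n^{O(1)}$. This is at least $\sqrt q$ when $c_p$ is large enough. ∎

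*Proof of Theorem 2.2 for regression.* Take $g=m^c$ for an integer $c>1/\gamma$, and let $m$ be large. The reduction runs in space $(\log n)^{O(1)}$. For any size $N'=N^{O(1)}$,

$$(\log N')^{1-\gamma}=O\big(m^{(c+1)(1-\gamma)}\big)=o(g).\tag{11}$$

The gap $\sqrt q=2^{g/2}$ therefore exceeds the approximation factor. Also, depth polylogarithmic in $N'$ is polylogarithmic in $n$. Composing the reduction with the assumed algorithm evaluates the circuit in polylogarithmic depth. This proves the claim for exponents in $[1,2)$, in both the deterministic and randomized cases.

For an exponent $p'\in(2,\infty]$, use the instance built for its conjugate $p$. Norm duality gives

$$\frac1{\Phi_p(B)}=\min\big\{\|(B^\top y,\ y)\|_{p'}:\ y_1=1\big\}.\tag{12}$$

After substituting $y_1=1$, the right side is an instance of $\mathrm{Reg}_{p'}$ of size at most $2N$. It has the same gap, with the two cases exchanged. ∎

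**Corollary 4.3 (Lasso).** *Theorem 2.2 also holds for the optimal value of the Lasso objective.*

*Proof.* Take $p=1$ and $M=[B\ \ I]$, and let

$$\mathcal L=\min_z\ \|z\|_1+N^2\|Mz-\mathbf e\|_2^2.$$

Every solution of $Mz=\mathbf e$ is a candidate, so $\mathcal L\le\Phi_1(B)$. Conversely, the identity columns can absorb a residual $r$ at cost

$$\|r\|_1\le N^2\|r\|_2^2+\frac1{4N}.$$

Hence $\Phi_1(B)\le\mathcal L+1/(4N)$. The first equation of $Mz=\mathbf e$ forces $\Phi_1(B)\ge1/N$. Thus $\mathcal L\ge\frac34\Phi_1(B)$, and the gap survives. ∎

## 5 Covering Programs and Optimal Preconditioning

Elfving (1952) related $\ell_1$ minimization to designing an experiment for a single direction. A covering SDP asks for all directions at once. To connect the two, we multiply every equation of $[B\ \ I]z=\mathbf e$ except the first by a large constant. The solutions do not change, but the additional directions become cheap to cover.

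**Proposition 5.1 (From basis pursuit to covering).** *Let $B$ have size $N$ and $d$ rows, and let $b_i$ be the columns of $[B\ \ I]$. Put $T=\mathrm{diag}(1,N^2,\dots,N^2)$, and let $A$ have rows $a_i^\top$, where $a_i=Tb_i$. Then*

$$\Phi_1(B)^2\le\mathrm{Cov}(A)\le2\,\Phi_1(B)^2.$$

*Proof.* Write $\Phi=\Phi_1(B)$, so that $1/N\le\Phi\le1$. The covering constraint is equivalent to

$$\sum_iw_i\langle b_i,y\rangle^2\ge y_1^2+N^{-4}\sum_{j>1}y_j^2\qquad\text{for all }y.\tag{13}$$

By (12), some $y$ has $y_1=1$ and $|\langle b_i,y\rangle|\le1/\Phi$ for all $i$. Substituting it in (13) gives $\sum_iw_i\ge\Phi^2$.

For the upper bound, take $z$ with $\sum_iz_ib_i=\mathbf e$ and $\|z\|_1=\Phi$. Set $w_i=\Phi|z_i|$. By Cauchy–Schwarz,

$$y_1^2=\Big(\sum_iz_i\langle b_i,y\rangle\Big)^2\le\sum_iw_i\langle b_i,y\rangle^2.$$

Now add $N^{-4}$ to the weight of each identity column. The resulting weights satisfy (13), and their total is $\Phi^2+dN^{-4}\le2\Phi^2$. ∎

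### 5.1 One extra feature turns total weight into a condition number

Preconditioning uses the same vectors for packing and for covering. An additional coordinate makes the largest eigenvalue measure the total weight.

**Proposition 5.2 (From covering to preconditioning).** *Let $R\ge\max_i\|a_i\|_2$. Let $A'$ have the two rows $(a_i^\top,R)$ and $(a_i^\top,-R)$ for each $i$. Then*

$$\kappa^\star(A')=R^2\,\mathrm{Cov}(A).$$

*Proof.* Given weights on the rows of $A'$, let $w_i$ be the combined weight of the two copies of $a_i$, and let $W=\sum_iw_i$. The weighted Gram matrix has last diagonal entry $R^2W$, so its largest eigenvalue is at least $R^2W$. Its leading block is $\sum_iw_ia_ia_i^\top$, so its smallest eigenvalue is at most $W/\mathrm{Cov}(A)$. This proves the lower bound.

For the upper bound, take optimal covering weights and split each equally between its two copies. The off-diagonal blocks cancel, and every eigenvalue lies in $[1,R^2\mathrm{Cov}(A)]$. Zero weights can be approached by positive ones. ∎

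*Proof of Theorem 2.2 for $\mathrm{Cov}$ and $\kappa^\star$.* Apply Proposition 4.2 with $p=1$ and $g=m^c$ as before. Then apply Proposition 5.1, and Proposition 5.2 with $R=N^4$. Both resulting instances have size $N^{O(1)}$ and gap at least $q/2$. By (11), the assumed algorithm decides the circuit's output. ∎

**Corollary 5.3 (No width-independent solver).** *Unless PSPACE = EXP, there is no deterministic width-independent solver, in the sense of §2, for pure covering SDPs, for mixed packing–covering SDPs, or for inner scaling.*

*Proof.* The instances above satisfy

$$N^{-2}\le\mathrm{Cov}(A)\le2,\qquad\|a_i\|_2\le N^4,\qquad\kappa^\star(A')\le2N^8.$$

Their widths are therefore polynomial, and a width-independent solver with constant accuracy would be a parallel algorithm on them. The condition $\mathrm{Cov}(A)\le\mu$ is a mixed program with $C_i=a_ia_i^\top$ and $P_i=I/\mu$. Theorem 2.2 now applies in all three cases. ∎

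## 6 Discussion

The reduction stops exactly at least squares. Lemma 3.2 needs $\theta(j+1)\ge2$. A constant rank achieves this for every $p<2$, and no rank achieves it at $p=2$, where a parallel algorithm exists. For the other exponents, Theorem 2.2 excludes reweighted least-squares methods that have polylogarithmically many rounds and a parallel reweighting rule. This holds even if each round solves polynomially many systems at once.

Some complexity assumption is unavoidable. All the approximation problems considered here are solvable in polynomial time, so they would be parallel if P = NC. Our reduction has quasi-polynomial size, and we do not obtain the conclusion from P ≠ NC alone.

A stronger assumption gives a quantitative bound. Taking $g=\Theta(m)$ produces instances of size $2^{O(\log^2n)}$ with an unbounded gap. A uniform constant-factor approximation of depth $2^{o(\sqrt{\log N})}$ would then evaluate circuits in space $n^{o(1)}$.

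The theorem concerns depth. It does not rule out nearly linear sequential time, or iteration counts polynomial in $\kappa^\star$. Its preconditioning statement concerns row weights, and it makes no claim about scaling the columns. Whether the hardness extends to a factor $N^{\Omega(1)}$ remains open.

## 7 Conclusion

Unless PSPACE = EXP, the width-independent theory of positive linear programs and packing SDPs does not extend to general covering constraints. Rank-one covering programs already contain $\ell_1$ regression, and a crude approximation to that problem suffices to evaluate any circuit. The same obstruction applies to optimal row preconditioning, E-optimal design, the Lasso, and $\ell_p$ regression with $p\ne2$.

### AI use statement

This paper, including its proofs, was written by an AI system. It has not been independently reviewed.
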